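# Precise Minimax Regret for Binary Quantum Measurements in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is shown a sequence of yes/no quantum measurements and predicts their outcomes under logarithmic loss. After $T$ rounds it is compared with the best real or complex $d$-dimensional state of rank at most $k$. We consider rank-one measurements, for which pure states give the experts $|\langle w,x\rangle|^2$. For all $d\ge2$, $k\le d$ and $T$, we determine up to absolute constants both the worst-case fixed design regret and the regret against adaptively chosen measurements.

For $T\ge(dk)^2$, both regrets equal $\frac D2\log\frac{T}{(dk)^2}+O(dk)$, where $D$ is the number of real parameters. For $T\le(dk)^2$, they are governed by
$$m=\min(d,\sqrt T)\min(k,T^{1/4})/\sqrt T .$$
As $m\to\infty$, the fixed design regret is $(2+o(1))\sqrt T$, whereas the sequential regret is $(1+o(1))\sqrt{2T\log m}$. For unrestricted states in dimension $d\ge\sqrt T$, adaptivity therefore raises the leading term from $2\sqrt T$ to $\sqrt{(T/2)\log T}$. When $T\ge d^2$, the sequential results also hold for arbitrary two-outcome measurements. The proofs use a regularized regret with unbounded matrix weights and an adaptive random matrix construction.

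## I. Introduction

Under logarithmic loss, a regular class with $D$ bounded parameters has minimax regret $\frac D2\log T+O(1)$. This formula says little when the parameters are unbounded or their number grows with $T$, and the regret may then pass through several phases. Drmota, Jacquet, Wu and Szpankowski [1] analyzed such a transition for logistic regression by means of a regularized regret.

As a further target, Section V of [1] proposes the quantum tomography model of Jacquet [2], in which a unit vector $w$ predicts the probability $\langle w,x\rangle^2$. A Fourier integral is given there for the planar case and is left unevaluated. The dimension of a quantum system is exponential in its size, so one wants results that are uniform in the dimension. This paper gives such results for pure and mixed states.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=1$ or $2$ accordingly. A *state* is a $d\times d$ Hermitian matrix $\rho\succeq0$ over $\mathbb F$ with $\operatorname{tr}\rho=1$. Our experts are the states of rank at most $k$, where $d\ge2$ and $1\le k\le d$. We denote this class by $\mathcal D_{d,k}$.

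In round $t$ the learner sees a unit vector $x_t\in\mathbb F^d$, announces a distribution on $\{0,1\}$, and then observes a label $y_t$. The expert $\rho$ gives label $1$ the probability $p_t=x_t^*\rho x_t$. For $\rho=ww^*$ this is $|\langle w,x_t\rangle|^2$. Write
$$P(1|p)=p,\qquad P(0|p)=1-p,\qquad P(y^T|x^T,\rho)=\prod_{t=1}^TP(y_t|p_t).$$
If $Q(y^T|x^T)$ is the product of the probabilities that the learner gave to the observed labels, its regret is
$$\sup_{\rho\in\mathcal D_{d,k}}\log\frac{P(y^T|x^T,\rho)}{Q(y^T|x^T)} .$$

When $x^T$ is known in advance, the minimax regret is the logarithm of the Shtarkov sum [3]:
$$r_T(x^T)=\log\sum_{y^T}\sup_{\rho\in\mathcal D_{d,k}}P(y^T|x^T,\rho).$$
We study four quantities.

- The *average* regret $\bar r_T$ is the mean of $r_T(x^T)$ for independent uniform unit vectors.
- The *fixed design* regret is $r_T^*=\sup_{x^T}r_T(x^T)$.
- The *sequential* regret $r_T^a$ is the minimax regret over all $(x^T,y^T)$ when the learner knows only $x^t$ and $y^{t-1}$ in round $t$.
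- The regret $r_T^g$ is defined like $r_T^a$, but for general two-outcome measurements. The feature is then an *effect* $0\preceq E_t\preceq I$, and $p_t=\operatorname{tr}(E_t\rho)$.

Clearly
$$\bar r_T\le r_T^*\le r_T^a\le r_T^g. \tag{1}$$

### A. Related Work

The logistic analysis of [1] has been extended to larger weights and other link functions in [4], [5], and finite-sample bounds for arbitrary designs appear in [6]. For unbounded logistic weights, the fixed design and sequential regrets are far apart because the class contains thresholds [7]. Our experts, in contrast, are bounded linear functions of $x_tx_t^*$.

Dimension-free rates are known for some linear classes on a Hilbert ball. Up to logarithmic factors, the regret is $\sqrt T$ for the experts $(1+\langle w,x\rangle)/2$ [8], [9], and $T^{2/3}$ for $|\langle w,x\rangle|$ [10]. The latter class contains our rank-one model.

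Online learning of quantum states from two-outcome measurements was introduced in [11] for Lipschitz losses. For such losses, [12] gives dimension-free $\sqrt T$ bounds when the effects have low rank.

Logarithmic loss has mostly been studied in a harder game, where the learner announces a state before seeing an arbitrary effect. The upper bounds $O(\sqrt{dT\log d})$ [13] and $O(d^2\log(d+T))$ [14], [15] for that game apply to ours. Recent lower bounds for it [16], [17] show that a factor of order $d^2$ is needed in front of $\log T$. None of these results determines the regret for binary measurements when $d$ grows with $T$.

Several ingredients of our proofs have earlier sources.

- The resolvent potential is that of Batson, Spielman and Srivastava [18], which was connected to regret minimization in [19].
- The matrix exponential potential comes from [20]. Its use with logarithmic loss is close to Soft-Bayes [21], [13].
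- Gaussian mixtures over linear experts are classical [22], and future features enter the fixed design predictor of [23].
- The estimator in Section V-A is the usual linear one, analyzed as in [24].

### B. Summary of Contributions

We find the orders of $r_T^*$ and $r_T^a$ for all $d,k,T$. We also find their leading terms when $T/(dk)^2\to\infty$, and when $T\le(dk)^2$ and $m\to\infty$.

In the second regime the two regrets separate. An adaptive opponent can move the mass of the best state through about $\log m$ scales of eigenvalues and collect regret at each scale. In our construction, the later moves barely change the likelihood of the earlier observations.

The matching upper bound comes from a bound on a regularized regret, in the sense of [1], with unbounded matrix weights. Its predictor combines a matrix exponential potential with a Gaussian mixture that acts only in directions where the potential has reached a prescribed ceiling. This step brings the rank into the bound and gives the sharp constant.

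## II. Main Results

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put
$$d_*=\min(d,\sqrt T),\qquad k_*=\min(k,T^{1/4}),\qquad m=\frac{d_*k_*}{\sqrt T}.$$
If $T\le(dk)^2$, then $1\le m\le T^{1/4}$.

**Theorem 1.** *Let $T\le(dk)^2$.*

(i) *There are absolute constants $C_1,C_2>0$ such that*
$$C_1\sqrt T\le r_T^*\le C_2\sqrt T,\qquad C_1\sqrt{T\log(2m)}\le r_T^a\le\sqrt{2T\log m}+C_2\sqrt T .$$

(ii) *As $m\to\infty$, uniformly in $d,k,T$,*
$$r_T^*=(2+o(1))\sqrt T,\qquad r_T^a=(1+o(1))\sqrt{2T\log m}.$$

(iii) *If also $T\ge d^2$, the statements about $r_T^a$ hold for $r_T^g$.*

The number of real parameters of $\mathcal D_{d,k}$ is
$$D=\beta\Big(dk-\frac{k(k+1)}2\Big)+k-1,$$
and it satisfies $dk/4\le D\le2dk$.

**Theorem 2.** *Let $T\ge(dk)^2$. Each of $\bar r_T$, $r_T^*$, $r_T^a$, $r_T^g$ equals*
$$\frac D2\log\frac{T}{(dk)^2}+O(dk),$$
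*with an absolute implied constant.*

The planar model of [1], [2] is the case $\beta=k=1$, $d=2$. At the other extreme, Theorem 1 gives formulas that do not involve the dimension.

**Corollary 1.** *Let $d\ge\sqrt T$. For bounded $k$, both $r_T^*$ and $r_T^a$ are $\Theta(\sqrt T)$. If $k,T\to\infty$, then $r_T^*\sim2\sqrt T$ and*
$$r_T^a\sim\begin{cases}\sqrt{2T\log k},&k\le T^{1/4},\\[2pt] \sqrt{(T/2)\log T},&k\ge T^{1/4}.\end{cases}$$

The gap requires noncommuting measurements. If all features belong to one orthonormal basis, every state predicts exactly like some pure state, so the sequential regret is $O(\sqrt T)$.

Sections III and IV prove the upper bounds, and Section V proves the lower bounds. Four technical lemmas are proved in the appendices.

## III. Upper Bounds for the Sequential Regret

We repeatedly use the fact that averaging $N$ predictors adds at most $\log N$ to the regret of the best one.

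### A. Two lemmas

The first lemma handles a single round in which the probability is bounded away from $1$.

**Lemma 1.** *Let $a,s\ge0$, $h,\eta>0$ and $0<\bar p<1$. For $g<1/h$ put*
$$\Lambda(g)=\frac{ag}{1-gh}+s\,\frac{e^{\eta g}-1}{\eta}.$$
*There are numbers $-1/(1-\bar p)\le g_0<0\le g_1<1/h$ and a distribution $\pi$ on $\{0,1\}$ such that, for both labels $y$ and all $p\in[0,\bar p]$,*
$$\log\frac{P(y|p)}{\pi(y)}\le g_yp-\Lambda(g_y)+\frac\eta2+\frac{h+\eta s}{1-\bar p}.$$

The second lemma handles probabilities close to $1$.

**Lemma 2.** *Let $0<\delta\le1/4$ and let $\phi$ be a unit vector. There is a sequential predictor that, on any sequence of at most $T$ features with $|\phi^*x_t|^2\ge1/2$, has regret at most $6\delta\sqrt T$ against every state with $\phi^*\rho\phi\ge1-\delta^2/2$.*

We use Lemma 2 to split the rounds. For $i\in\{1,\dots,T+1\}$, call round $t$ *high* if $t\ge i$ and $|x_i^*x_t|^2\ge1/2$, and *low* otherwise.

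Given a state $\rho$, take $i$ to be the first round with $p_i>1-\delta^2/2$, or $T+1$ if there is none. If $i\le T$, then $\|\rho-x_ix_i^*\|_F^2\le2(1-p_i)\le\delta^2$, so later low rounds have $p_t\le1/2+\delta$. Hence every low round satisfies $p_t\le1-\delta^2/2$.

Run the predictor of Lemma 2 on the high rounds and a separate predictor on the low rounds, and average over $i$. At an additional cost of
$$6\delta\sqrt T+\log(T+1), \tag{2}$$
it therefore suffices to treat at most $T$ rounds with $p_t\le1-\delta^2/2$. For a fixed design and a given $i$, these rounds are known in advance.

### B. A regularized regret bound

Fix $W_0\in\mathbb F^{d\times k}$ and parameters
$$0<\xi\le\varepsilon,\qquad\eta>0,\qquad\mu\ge0,\qquad\lambda\ge\frac{2k}\xi+\mu,\qquad\lambda_0=\lambda e^{-\eta(\varepsilon-\xi)}.$$
Consider experts $\rho=WW^*+R$, where $W\in\mathbb F^{d\times k}$ is unrestricted and $0\preceq R\preceq\mu I$. The *regularized regret* against $(W,R)$ after $n$ rounds is
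$$\log\frac{\prod_{t\le n}P(y_t|p_t)}{Q(y^n)}-\varepsilon\big(\|W-W_0\|_F^2+\operatorname{tr}R\big).$$

**Proposition 1.** *There are sequential predictors with the following guarantees for every $n\le T$.*

(a) *For arbitrary effects and all experts with $\operatorname{tr}\rho=1$, the regularized regret is at most*
$$T\Big(\zeta+\frac{\zeta^2}2\Big)+\frac{\lambda_0d}\eta,\qquad\text{where }\zeta=\frac\eta2+\frac2\xi .$$

(b) *Let $0<c<1$. For rank-one effects $x_tx_t^*$ and all experts with $p_t\le1-c$ in every round, the regularized regret is at most*
$$\frac{\eta T}2+\frac Tc\Big(\frac2\xi+\eta\lambda+\lambda_0\Big).$$

*Proof.* We construct a randomized procedure and then average over its randomness. The procedure keeps a pair $(X,V)$ with $X\succeq\xi I$, starting from $(\varepsilon I,W_0)$. Define
$$\Sigma=\lambda e^{-\eta(X-\xi I)},\qquad\Psi(X)=\frac{\operatorname{tr}\Sigma}\eta,$$
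$$\mathcal E=\operatorname{tr}\big((W-V)^*X(W-V)\big)+\operatorname{tr}(RX)+\Psi(X).$$
The procedure makes two kinds of moves, neither of which uses $W$ or $R$.

*Update.* For a Hermitian $G\preceq(\xi/2)I$, put $X'=X-G$ and $V'=X'^{-1}XV$. Expanding the quadratic term gives
$$\mathcal E'-\mathcal E=-\operatorname{tr}(G\rho)+\operatorname{tr}\big(V^*(XX'^{-1}X-X)V\big)+\Psi(X')-\Psi(X). \tag{3}$$
Let $\varphi_1(g)=g/(1-g/\xi)$ and $\varphi_2(g)=(e^{\eta g}-1)/\eta$. Since $X'\succeq\xi I-G$,
$$XX'^{-1}X-X=G+GX'^{-1}G\preceq\varphi_1(G).$$
Applying the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ to $\Psi$, we get
$$\mathcal E'-\mathcal E\le-\operatorname{tr}(G\rho)+\operatorname{tr}\big(VV^*\varphi_1(G)\big)+\operatorname{tr}\big(\Sigma\varphi_2(G)\big). \tag{4}$$

*Repair.* Suppose $X'$ has an eigenvalue $u<\xi$ with unit eigenvector $v$. Necessarily $u\ge\xi/2$. Put
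$$X''=X'+(\xi-u)vv^*,\qquad V''=V'+vz^*,$$
where the $\beta k$ real coordinates of $z\in\mathbb F^k$ are independent centered Gaussians of variance $(u^{-1}-\xi^{-1})/2$. For every $w\in\mathbb F^k$,
$$\mathbb E\,e^{-\xi\|w-z\|^2}=(u/\xi)^{\beta k/2}e^{-u\|w\|^2}.$$
Taking $w=(W-V')^*v$ yields
$$\log\mathbb E\,e^{\mathcal E'-\mathcal E''}=-\frac{\beta k}2\log\frac\xi u-(\xi-u)v^*Rv+\frac\lambda\eta\big(e^{\eta(\xi-u)}-1\big)\ge(\xi-u)\Big(\lambda-\frac{2k}\xi-\mu\Big)\ge0 .$$
Repairing each such eigenvalue in turn restores $X\succeq\xi I$ and does not decrease the expectation of $e^{-\mathcal E}$.

*Averaging.* Suppose that in each round the procedure announces $\pi_t$ and makes updates satisfying
$$\log\frac{P(y_t|p_t)}{\pi_t(y_t)}\le\Delta+\mathcal E-\mathcal E', \tag{5}$$
followed by the necessary repairs. Then $Q(y^n)=\mathbb E\prod_{t\le n}\pi_t(y_t)$ defines a deterministic sequential predictor. By induction,
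$$\mathbb E\Big[e^{-\mathcal E_n}\prod_{t\le n}\pi_t(y_t)\Big]\ge e^{-n\Delta-\mathcal E_0}\prod_{t\le n}P(y_t|p_t).$$
Since $\mathcal E_n\ge\Psi(X_n)$, the regularized regret is at most
$$T\Delta+\sup\big(\Psi(\varepsilon I)-\Psi(X_n)\big), \tag{6}$$
where the supremum is over the possible values of $X_n$.

*Part (a).* Put $\omega=VV^*+\Sigma\succ0$. For $G=-\theta I$, the derivative of (3) in $\theta$ is $1-\operatorname{tr}\omega'$, and $\operatorname{tr}\omega'$ decreases to zero as $\theta\to\infty$. At the start of each round, make this update with the least $\theta\ge0$ for which $\operatorname{tr}\omega'\le1$. This does not increase $\mathcal E$, so we may assume $\operatorname{tr}\omega\le1$.

For a label $y$, let $A=E_t$ if $y=1$ and $A=I-E_t$ if $y=0$. Put $q=\operatorname{tr}(A\omega)/\operatorname{tr}\omega$ and $\tilde q=1-q$. Predict and update with
$$\pi_t(y)=\frac{q+\zeta\tilde q}{1+\zeta},\qquad G=gA-(I-A),\qquad g=\frac{\tilde q}{q+\zeta\tilde q}\le\frac1\zeta\le\frac\xi2 .$$
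If $q=0$, then $A=0$ and (5) is trivial. Otherwise both functions $\varphi_i$ are convex on $[-1,g]$ and satisfy
$$\varphi_i(g)\le\frac g{1-\zeta g}=\frac{\tilde q}q,\qquad\varphi_i(-1)\le\zeta-1 .$$
Here we used $e^v-1\le v/(1-v/2)$ for $0\le v<2$. The last two terms of (4) therefore sum to at most $\zeta\tilde q\operatorname{tr}\omega\le\zeta\tilde q$. Moreover,
$$\operatorname{tr}(G\rho)=(g+1)P(y|p_t)-1\ge\log\big((g+1)P(y|p_t)\big),\qquad g+1=\frac{1+\zeta\tilde q}{(1+\zeta)\pi_t(y)}.$$
Since $\log(1+\zeta)+\zeta\tilde q-\log(1+\zeta\tilde q)\le\zeta+\zeta^2/2$, inequality (5) holds with $\Delta=\zeta+\zeta^2/2$. The supremum in (6) is at most $\Psi(\varepsilon I)=\lambda_0d/\eta$.

*Part (b).* Apply Lemma 1 with
$$a=\|V^*x_t\|^2,\qquad s=x_t^*\Sigma x_t\le\lambda,\qquad h=2/\xi,\qquad\bar p=1-c .$$
Announce its distribution $\pi$ and update with $G=g_{y_t}x_tx_t^*$. The function $g/(1-gh)$ is nondecreasing in $h$, so (4) gives $\mathcal E'-\mathcal E\le-g_{y_t}p_t+\Lambda(g_{y_t})$. Thus (5) holds with $\Delta=\eta/2+(2/\xi+\eta\lambda)/c$.

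Finally, $\Psi(\varepsilon I)-\Psi(X)\le\lambda_0\operatorname{tr}(X-\varepsilon I)_+$, where $(\cdot)_+$ is the positive part. This trace starts at zero and grows by at most $1/c$ when $y_t=0$. It does not grow when $y_t=1$, and repairs leave it unchanged because $\xi\le\varepsilon$. The supremum in (6) is therefore at most $\lambda_0T/c$. □

### C. Choice of parameters

**The case $T\le(dk)^2$.** Write $\rho=WW^*+R$, where $W$ carries the $\lceil k_*\rceil$ largest eigenvalues. Either $R=0$, or $k_*=T^{1/4}$ and $\|R\|\le T^{-1/4}$. In both cases $\|R\|\le k_*/\sqrt T$.

Apply Proposition 1 with $\lceil k_*\rceil$ columns, $W_0=0$, $L=\log(5m)$, and
$$\xi=\sqrt T,\qquad\mu=\frac{k_*}{\sqrt T},\qquad\lambda=\frac{5k_*}{\sqrt T},\qquad\eta=\sqrt{\frac{2L}T},\qquad\varepsilon=\xi+\frac L\eta .$$
Then $\lambda_0=1/d_*$, and the regularization term equals $\varepsilon$.

If $d\le\sqrt T$, use part (a). Otherwise use (2) with $\delta=1/4$ and part (b) with $c=1/32$. Since $\log5\le L\le\log(5T^{1/4})$, in both cases the regret is at most
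$$\frac L\eta+\frac{\eta T}2+O(\sqrt T)=\sqrt{2T\log m}+O(\sqrt T).$$
This proves the upper bounds on $r_T^a$ and $r_T^g$ in Theorem 1.

**The case $T\ge(dk)^2$.** Every $\rho\in\mathcal D_{d,k}$ equals $WW^*$ for some $W\in\mathbb F^{d\times k}$ with $\|W\|_F=1$ whose top $k\times k$ block is lower triangular with real diagonal. These matrices form the unit sphere of a real space of dimension $D+1$. Comparing volumes in a spherical shell, this sphere has a $\nu$-net with at most $2(D+1)(3/\nu)^D$ points when $\nu\le1$.

Take $\nu=dk/\sqrt T$. For each net point $W_0$, use Proposition 1(a) with
$$\xi=\varepsilon=\frac1\eta=\frac T{dk},\qquad\mu=0,\qquad\lambda=\frac{2k}\xi .$$
The regret against every $W$ within distance $\nu$ of $W_0$ is $O(dk)$. Averaging over the net gives
$$r_T^g\le D\log\frac{\sqrt T}{dk}+O(dk).$$
By (1), this is the upper bound in Theorem 2.

## IV. Upper Bound for the Fixed Design Regret

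The following bound holds for all states in every dimension. It implies the upper bounds on $r_T^*$ in Theorem 1.

**Proposition 2.** *For $0<\delta\le1/4$,*
$$r_T^*\le(2+12\delta)\sqrt T+O_\delta(\log(T+1)).$$

*Proof.* By (2), we need only treat a known list $x_1,\dots,x_n$ with $n\le T$ and $p_t\le1-\delta^2/2$.

We first extract a small amount of information about the expert $\rho$. Start from the zero subspace, and let $\Pi$ be the projection on the current subspace. Add a feature $x_t$ to the subspace whenever $x_t^*\Pi^\perp\rho\,\Pi^\perp x_t>\delta^6$. Each addition increases $\operatorname{tr}(\Pi\rho)$ by more than $\delta^6$, so there are at most $\delta^{-6}$ additions. At the end,
$$p_t\le\bar p_t:=\min\big\{1-\delta^2/2,\ (\|\Pi x_t\|+\delta^3)^2\big\},$$
and
$$\|\Pi^\perp x_t\|^2\le1-\bar p_t+3\delta^3\le(1+6\delta)(1-\bar p_t). \tag{7}$$

By polar decomposition, $\rho=WW^*$ for a square matrix $W$ with $\Pi W=(\Pi\rho\Pi)^{1/2}$. Choose $W_0$ from a fixed net of operators on the range of $\Pi$ so that $\|\Pi W-W_0\|_F\le T^{-1/2}$. There are $(T+1)^{O_\delta(1)}$ possible pairs $(\Pi,W_0)$. After averaging over them, we may suppose that the learner knows the pair.

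Put
$$X_0=T\,\Pi+\sqrt T\,\Pi^\perp,\qquad B_t=X_0W_0W_0^*X_0+\sum_{j>t}\frac{x_jx_j^*}{1-\bar p_j}.$$
In round $t$, apply Lemma 1 with $s=0$, $\eta=1/T$, $\bar p=\bar p_t$ and
$$h=x_t^*X_{t-1}^{-1}x_t,\qquad a=x_t^*X_{t-1}^{-1}B_tX_{t-1}^{-1}x_t .$$
Announce $\pi$ and set $X_t=X_{t-1}-g_{y_t}x_tx_t^*$. This matrix is positive definite because $g_{y_t}<1/h$.

Let $\Phi_t=\operatorname{tr}(\rho X_t)+\operatorname{tr}(B_tX_t^{-1})$. The Sherman–Morrison formula gives
$$\Phi_{t-1}-\Phi_t=g_{y_t}p_t-\Lambda(g_{y_t})+\frac h{1-\bar p_t}.$$
By Lemma 1, the regret is at most $\Phi_0-\Phi_n+1/2$. Completing the square gives $\Phi_n\ge2\operatorname{Re}\operatorname{tr}(W^*X_0W_0)$. Hence, by (7),
$$\Phi_0-\Phi_n\le\operatorname{tr}\big((W-W_0)^*X_0(W-W_0)\big)+\sum_{t\le n}\frac{x_t^*X_0^{-1}x_t}{1-\bar p_t}\le1+\sqrt T+\frac2{\delta^2}+(1+6\delta)\sqrt T .$$
Adding (2) and the cost of averaging completes the proof. □

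## V. Lower Bounds

### A. Uniform features

Let $T\ge(dk)^2$. For any prior on $\mathcal D_{d,k}$, the regret $\bar r_T$ is at least the mutual information $I(\rho;y^T|x^T)$. It is therefore at least $I(\rho;\hat\rho)$ for any estimator $\hat\rho$.

*The prior.* Let $H$ be uniform on the traceless Hermitian $k\times k$ matrices of norm at most $1/(4k)$. Independently, let $B$ be uniform on the $(d-k)\times k$ matrices of norm at most $1/(4k)$. Put $A=aI+H$ and
$$\rho=\begin{pmatrix}A&B^*\\B&BA^{-1}B^*\end{pmatrix}.$$
The trace is at most $3/4$ when $a=1/(2k)$ and at least $1$ when $a=1/k$. Choose the least $a$ between these values for which the trace is $1$. Then $\rho\in\mathcal D_{d,k}$.

The pair $(H,B)$ has $D$ real coordinates. Both $H$ and $B$ are linear functions of $\rho$ that increase operator norms by a factor of at most $2$. Comparing volumes, for every Hermitian $Z$ and $u>0$,
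$$\mathbb P(\|\rho-Z\|\le u)\le(8ku)^D. \tag{8}$$

*The estimator.* With $\kappa=2/\beta$, we have
$$\mathbb E[y_tx_tx_t^*\mid\rho]=\frac{I+\kappa\rho}{d(d+\kappa)}.$$
Define $\hat\rho$ by replacing the left side by its empirical mean and solving for $\rho$. For a unit vector $v$ and $j\ge2$, Hölder's inequality gives
$$\mathbb E\big[(y_t|v^*x_t|^2)^j\mid\rho\big]\le\mathbb E|v^*x_t|^{2j+2}\le(j+1)!\Big(\frac2d\Big)^{j+1}\le\frac{j!}2\cdot\frac{64}{d^3}\Big(\frac4d\Big)^{j-2}.$$
Apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^{2d}$ points. Since $T\ge d^2$, we obtain, for an absolute constant $C$,
$$\mathbb E\|\hat\rho-\rho\|=O\Big(\frac d{\sqrt T}+\frac{d^2}T\Big)\le\Delta:=\frac{Cd}{\sqrt T}.$$

By (8), $\mathbb E\,e^{-b\|\rho-Z\|}\le D!\,(8k/b)^D$ for all $b>0$ and all $Z$. The variational formula for relative entropy, with $b=D/\Delta$, now gives
$$\bar r_T\ge I(\rho;\hat\rho)\ge-b\Delta-\log\big(D!\,(8k/b)^D\big)\ge D\log\frac{\sqrt T}{8eC\,dk}. \tag{9}$$
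This completes the proof of Theorem 2.

Now let $T\le(dk)^2$ and put $u=\sqrt T/K$ for a large absolute constant $K$. If $u\ge2$, choose $(d',k')=(\lfloor u\rfloor,1)$ when $u\le d$, and $(d',k')=(d,\lfloor u/d\rfloor)$ otherwise. Then $u/2\le d'k'\le u$, and (9) applied to $\mathcal D_{d',k'}$ gives $r_T^*\ge u/8$. If $u<2$, use $r_T^*\ge r_1^*=\log2$. Thus $r_T^*\ge C_1\sqrt T$.

Only the lower bounds in Theorem 1(ii) remain. Together with (1) and the bound just proved, they imply the other lower bounds in (i) and (iii).

### B. Tools for the sharp constants

Real states and features are also complex ones, so we now take $\mathbb F=\mathbb R$.

Suppose nature plays at most $T$ rounds and draws each label from a Bernoulli distribution with conditional mean $\nu_t$. No predictor has smaller expected loss than $\nu_t$. Unused rounds can be filled without lowering the regret, because some label always receives at least as much probability from the expert as from the learner. Hence
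$$r_T^a\ge\mathbb E\sup_{\rho\in\mathcal D_{d,k}}\mathcal L(\rho),\qquad\mathcal L(\rho)=\sum_t\log\frac{P(y_t|x_t^*\rho x_t)}{P(y_t|\nu_t)}. \tag{10}$$
The same bound holds for $r_T^*$ if all features are drawn before the labels.

A *batch* with parameters $(b,p,\tau)$ consists of $n=\lfloor bp\tau\rfloor$ independent rounds. In each round, $x_t$ is uniform on the sphere of $\mathbb R^b$, and $y_t$ is Bernoulli$(p)$ and independent of $x_t$. The *score* of the batch is
$$S=\frac1{\sqrt\tau}\sum_{t\le n}\Big(\frac{y_t}p-1\Big)\Big(x_tx_t^*-\frac Ib\Big).$$

**Lemma 3.** *Let $K\ge1$ and $Kp\le1/2$, and let $A$ be symmetric with $\operatorname{tr}A=bp$. Let $\Gamma$ map symmetric matrices to traceless symmetric matrices and be $K$-Lipschitz in the Frobenius norm. Suppose the spectrum of $A+p\Gamma(\cdot)$ always lies in $[p/K,Kp]$. Then, for one batch,*
$$\mathbb E\,\mathcal L\big(A+p\Gamma(S)\big)\ge\frac{p\sqrt\tau}{1-p}\,\mathbb E\operatorname{tr}\big(S\,\Gamma(S)\big)-O_K(b+p^2\tau).$$

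**Lemma 4.** *Let $\rho$ be a real state with $\|\rho\|\le2\gamma\le1/8$. For any data with at most $T$ rounds, of which $n_1$ have label $1$, there is a state $\sigma$ of rank at most $k$ with*
$$\mathcal L(\sigma)\ge\mathcal L(\rho)-2n_1/k-32\gamma^2T .$$

We also use the standard fact that a Lipschitz scalar function has the same Lipschitz constant, in the Frobenius norm, when applied to symmetric matrices.

Fix $0<\alpha<1/10$. From now on, asymptotic notation refers to $m\to\infty$ and may depend on $\alpha$. Put
$$N=\lfloor d_*m^{-\alpha}\rfloor,\qquad\gamma=k_*m^{-\alpha}/\sqrt T .$$
Then $N\to\infty$, $\gamma\le1/m$, $N\gamma\sim m^{1-2\alpha}$, and
$$\max\{N,\ \gamma^2T,\ \gamma T/k\}\le m^{-\alpha}\sqrt T. \tag{11}$$

Both constructions below take place in $\mathbb R^N$, use label probabilities $\nu_t\le\gamma$, and produce a state of norm at most $2\gamma$. By Lemma 4 and (11), reducing its rank to $k$ costs $o(\sqrt T)$ in expectation. We may therefore ignore the rank constraint in (10).

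### C. The fixed design constant

Use one batch with $b=N$, $p=1/N$ and $\tau=T$. We first show that the spectral distribution of $S$ converges in probability to the semicircle law on $[-2,2]$.

By the theorem of Bai and Yin [25], this convergence holds for
$$(n_1N)^{-1/2}\sum_{i\le n_1}(g_ig_i^*-I)$$
when the $g_i$ are independent standard Gaussian vectors in $\mathbb R^N$, $N\to\infty$ and $n_1/N\to\infty$. In our batch, the number $n_1$ of ones satisfies $n_1\sim T/N$ in probability, and $T/N^2\to\infty$. Also,
$$S=T^{-1/2}\sum_{t:\,y_t=1}(Nx_tx_t^*-I)-T^{-1/2}\sum_{t\le T}(x_tx_t^*-I/N).$$
The second term has expected squared Frobenius norm at most $1$. Replacing each $g_ig_i^*$ by $Ng_ig_i^*/\|g_i\|^2$ changes the Gaussian matrix by a matrix of expected squared Frobenius norm $2$. Both quantities are $o(N)$, so the Hoffman–Wielandt inequality proves the claim.

Choose a Lipschitz function $f\ge0$, supported in $[2-\alpha,2]$, with integral $1$ under the semicircle law. Put $\bar f=\operatorname{tr}f(S)/N$ and
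$$\Gamma(S)=(1-\alpha)\frac{f(S)-\bar fI}{\max(1,\bar f)},\qquad\rho=\frac{I+\Gamma(S)}N .$$
Lemma 3 applies with $A=I/N$ and a constant $K$ depending only on $\alpha$. Moreover, $\|\rho\|\le K/N\le2\gamma$ for large $m$. Since $\operatorname{tr}S=0$,
$$\liminf\frac1N\,\mathbb E\operatorname{tr}\big(S\,\Gamma(S)\big)\ge(1-\alpha)(2-\alpha).$$
The error term in Lemma 3 is $o(\sqrt T)$ by (11). Letting $\alpha\to0$ gives $r_T^*\ge(2-o(1))\sqrt T$.

### D. The sequential constant

Put
$$\theta=\alpha^2,\qquad J=\big\lfloor2(1-8\alpha)\theta^{-2}\log m\big\rfloor,\qquad\tau=\lfloor T/J\rfloor .$$
Consider the windows $\big(\gamma(1+\alpha)^{-i},\,\gamma(1+\alpha)^{1-i}\big]$ for $1\le i\le M$, where $M$ is the least integer with $\gamma(1+\alpha)^{-M}\le\alpha/N$. Both $J$ and $M$ are $O(\log m)$.

Let $\Gamma(S)$ be obtained by clipping the eigenvalues of $S$ to $[-1/\alpha,1/\alpha]$, taking the traceless part, and multiplying by $\theta$. Then $\|\Gamma(S)\|\le2\alpha$.

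Nature starts from $\rho_0=I/N$ and plays $J$ stages. In stage $j$, each window determines a spectral subspace of $\rho_{j-1}$, which we call a *block*. For a nonzero block, let $A$ be the restriction of $\rho_{j-1}$ to it, and write
$$b=\text{its dimension},\qquad w=\operatorname{tr}A,\qquad p=w/b .$$
The block is *active* if its mass $w$ is at least $\alpha/M$. In each active block, nature runs an independent batch with parameters $(b,p,\tau)$ and replaces $A$ by $A'=A+p\Gamma(S)$. The rest of the state is unchanged. This defines $\rho_j$.

A stage uses at most $\tau$ rounds. The spectrum of $A'$ lies in $[(1-3\alpha)p,(1+3\alpha)p]$, so every $\rho_j$ is a positive definite state of norm at most $2\gamma$. Uniformly over active blocks,
$$b\ge b_0:=\frac\alpha{M\gamma}\to\infty,\qquad p\to0,\qquad w\tau\to\infty,\qquad p^2\tau\to\infty .$$
The last limit follows from $p\ge\alpha/(2N)$ and (11).

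*Step 1: the gain on new rounds.* Condition on the earlier stages. For an active block,
$$\mathbb E\operatorname{tr}S^2=\frac n\tau\cdot\frac{1-p}p\Big(1-\frac1b\Big),$$
which is at most $b$ and asymptotic to $b$.

Write $S=\sum_tY_t$ as a sum of independent centered matrices. By invariance, $\sum_t\mathbb EY_t^2\preceq I$. Since $\operatorname{tr}(Y_sY_tY_sY_t)\le\operatorname{tr}(Y_s^2Y_t^2)$, we have for large $m$
$$\mathbb E\operatorname{tr}S^4\le3b+\frac n{\tau^2p^3}\le4b .$$
Since $S$ is traceless, $\operatorname{tr}(S\,\Gamma(S))\ge\theta(\operatorname{tr}S^2-\alpha^2\operatorname{tr}S^4)$. Therefore
$$\mathbb E\operatorname{tr}\big(S\,\Gamma(S)\big)\ge(1-\alpha)\theta b,\qquad\mathbb E\operatorname{tr}\Gamma(S)^2\le\theta^2b,\qquad\mathbb E\,\Gamma(S)=0. \tag{12}$$
The last identity holds because $\Gamma(S)$ is traceless and its law is orthogonally invariant.

By Lemma 3, the rounds of this batch contribute at least
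$$(1-\alpha)\theta w\sqrt\tau-O(b+p^2\tau)$$
to the expectation of $\mathcal L(\rho_j)$. Over all blocks and stages, the errors sum to $O(JN+M\gamma^2T)$, which is $o(\sqrt T)$ by (11).

*Step 2: the loss on old rounds.* Let $(x,y)$ be a round played before stage $j$. Put $q=x^*\rho_{j-1}x$ and write $x^*\rho_jx=q(1+z)$. If $x_B$ denotes the component of $x$ in the active block $B$, then
$$qz=\sum_Bp_B\,x_B^*\Gamma(S_B)x_B,\qquad\sum_Bp_B\|x_B\|^2\le(1+\alpha)q .$$
Thus $|z|\le2\alpha(1+\alpha)\le1/2$, and $z$ has conditional mean zero.

For a traceless symmetric matrix $H$ and a uniform unit vector $v\in\mathbb R^b$,
$$\mathbb E(v^*Hv)^2=\frac{2\operatorname{tr}H^2}{b(b+2)}. \tag{13}$$
Independence of the blocks, invariance, (12) and (13) give $\mathbb Ez^2\le2\theta^2(1+\alpha)^2/b_0\le1/b_0$.

Now use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, together with $q\le2\gamma$. Passing from $\rho_{j-1}$ to $\rho_j$ lowers the expected log-likelihood of this round by at most $(y+\gamma)/b_0$. The expected number of ones is at most $\gamma T$. The total loss over all stages is therefore at most
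$$\frac{2J\gamma T}{b_0}=O(JM\gamma^2T)=o(\sqrt T).$$

*Step 3: almost all mass stays active.* Eigenvalues below the lowest window have total mass at most $\alpha$, and so do the inactive blocks. It remains to bound the mass above $\gamma$.

Let $f(u)=u^{1+\alpha}$. On $[(1-3\alpha)p,(1+3\alpha)p]$,
$$f''(u)\le F:=\frac{\alpha(1+\alpha)}{1-3\alpha}\,p^{\alpha-1}.$$
The function $Fu^2/2-f(u)$ is convex on this interval, and hence so is its trace function. It follows that
$$\operatorname{tr}f(A')\le\operatorname{tr}f(A)+p\operatorname{tr}\big(f'(A)\Gamma(S)\big)+\tfrac12Fp^2\operatorname{tr}\Gamma(S)^2 .$$
By (12) and Jensen's inequality $bp^{1+\alpha}\le\operatorname{tr}f(A)$,
$$\mathbb E\operatorname{tr}f(A')\le\Big(1+\frac{\alpha(1+\alpha)\theta^2}{2(1-3\alpha)}\Big)\operatorname{tr}f(A).$$
Since $(1-8\alpha)(1+\alpha)\le(1-4\alpha)(1-3\alpha)$, we obtain for every $j\le J$
$$\mathbb E\operatorname{tr}\rho_j^{1+\alpha}\le N^{-\alpha}m^{\alpha(1-4\alpha)}.$$
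The expected mass above $\gamma$ is thus at most $\big(m^{1-4\alpha}/(N\gamma)\big)^\alpha=o(1)$. In every stage, the expected active mass is at least $1-2\alpha-o(1)$.

Combining the three steps,
$$\mathbb E\,\mathcal L(\rho_J)\ge(1-\alpha)(1-2\alpha-o(1))\,\theta J\sqrt\tau-o(\sqrt T).$$
Here $\theta J\sqrt\tau\sim\sqrt{2(1-8\alpha)T\log m}$. Reducing the rank by Lemma 4, applying (10) and letting $\alpha\to0$ gives
$$r_T^a\ge(1-o(1))\sqrt{2T\log m}.$$
This completes the proof of Theorem 1.

## VI. Conclusion

For rank-one binary measurements, the parametric phase begins at $T\approx(dk)^2$, that is, at about the square of the number of parameters. Before that point the fixed design regret has order $\sqrt T$, and adaptivity multiplies it by a factor of order $\sqrt{\log(2m)}$.

Three questions remain open here. First, we obtain only the order of the regret when $T\le(dk)^2$ and $m$ is bounded, which includes pure states, and when $T$ is comparable with $(dk)^2$. Second, we have not determined the regret for general effects when $T<d^2$. Third, our sequential predictors are mixtures, and we do not know whether their guarantees can be achieved in polynomial time.

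## Appendix A
## Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $u=\min(a+s,\bar p)$. Let $\bar h=(ah+s\eta)/(a+s)$, with $\bar h=h$ if $a+s=0$. Define
$$c_1=u+h+\frac\eta2,\qquad c_0=1-u+\frac{u\bar h}{1-u},\qquad\pi(y)=\frac{c_y}{c_0+c_1}.$$
Since $u\bar h\le uh+s\eta$,
$$c_0+c_1\le1+\frac\eta2+\frac{h+\eta s}{1-\bar p}.$$
It is therefore enough to prove $P(y|p)\le c_y\exp(g_yp-\Lambda(g_y))$.

For $y=1$, take $g_1=0$ if $a+s>\bar p$, in which case $p\le c_1$. Otherwise take $g_1=1/c_1$. The inequality $e^v-1\le v/(1-v/2)$ gives
$$\Lambda(g_1)\le\frac a{c_1-h}+\frac s{c_1-\eta/2}\le1,$$
and the claim follows from $p\le c_1e^{p/c_1-1}$.

For $y=0$, take $g_0=-1/c_0$. By $1-e^{-v}\ge v/(1+v)$ and Jensen's inequality,
$$-\Lambda(g_0)\ge\frac a{c_0+h}+\frac s{c_0+\eta}\ge\frac u{c_0+\bar h}\ge\frac1{c_0}-1 .$$
The last step is equivalent to $1-c_0\le c_0u/(1-u)$, which holds because $c_0\ge1-u$. The claim now follows from $1-p\le c_0e^{(1-p)/c_0-1}$. □

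*Proof of Lemma 2.* Let $\mathcal K$ be the convex set of states with $\phi^*\rho\phi\ge1-\delta^2/2$. Put $s(\rho)=\sqrt{1-\|\rho\|_F^2}$, so that $\tilde\rho=(\rho,s(\rho))$ is a unit vector. On $\mathcal K$ we have $s(\rho)\le\delta$ and $\|\rho-\phi\phi^*\|_F\le\delta$. In particular, $p_t\ge1/4$.

For $\kappa>0$, let $\rho_t$ maximize the concave function
$$F_t(\rho)=\log P(y^t|x^t,\rho)+4\delta\kappa\,s(\rho)$$
over $\mathcal K$. Fix $\rho\in\mathcal K$ and put
$$u=\|\tilde\rho-\tilde\rho_t\|,\qquad\rho'=\frac{\rho+\rho_t}2,\qquad\bar s=\frac{s(\rho)+s(\rho_t)}2 .$$
The parallelogram identity gives $s(\rho')^2-\bar s^2=u^2/4$, so $s(\rho')-\bar s\ge u^2/(8\delta)$. Since $F_t(\rho')\le F_t(\rho_t)$ and the log-likelihood is concave,
$$F_t(\rho)\le F_t(\rho_t)-\kappa u^2 .$$

For the next feature $x$, let $p=x^*\rho x$ and $q=x^*\rho_tx$. Then $|\sqrt p-\sqrt q|\le|p-q|\le u$. Also $\sqrt{2(1-p)}=\|\tilde\rho-(xx^*,0)\|$, which gives $|\sqrt{1-p}-\sqrt{1-q}|\le u$. By Cauchy–Schwarz, for both labels,
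$$P(y|p)\le\big(\sqrt{P(y|q)}+u\big)^2\le\big(P(y|q)+1/\kappa\big)e^{\kappa u^2}.$$

Predict $\pi(y)=(P(y|q)+1/\kappa)/(1+2/\kappa)$. Then
$$\max F_{t+1}\le\max F_t+\log\pi(y_{t+1})+2/\kappa .$$
Summing over the rounds, the regret is at most $4\delta^2\kappa+2T/\kappa$. The choice $\kappa=\sqrt T/\delta$ gives $6\delta\sqrt T$. □

## Appendix B
## Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $z_t=x_t^*\big(A/p-I+\Gamma(S)\big)x_t$, so that the expert predicts $p(1+z_t)$. By the assumption on the spectrum,
$$\log\frac{P(y_t\,|\,p(1+z_t))}{P(y_t|p)}\ge\frac{(y_t-p)z_t}{1-p}-O_K\big((y_t+p)z_t^2\big).$$
In the linear term, the part coming from $A/p-I$ has mean zero. Because $\Gamma(S)$ is traceless, the remaining part sums to $p\sqrt\tau\operatorname{tr}(S\,\Gamma(S))/(1-p)$.

For the quadratic term, let $S^{(t)}$ be the score with round $t$ omitted, and put $H_t=A/p-I+\Gamma(S^{(t)})$. This matrix is traceless, has norm at most $K$, and is independent of $(x_t,y_t)$. By (13) and the Lipschitz property,
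$$\mathbb E(x_t^*H_tx_t)^2\le\frac{2K^2}b,\qquad|z_t-x_t^*H_tx_t|\le\frac K{\sqrt\tau}\Big|\frac{y_t}p-1\Big| .$$
Since $\mathbb E[(y_t+p)(y_t/p-1)^2]\le2/p$ and $n\le bp\tau$,
$$\sum_{t\le n}\mathbb E\big[(y_t+p)z_t^2\big]\le nK^2\Big(\frac{8p}b+\frac4{p\tau}\Big)\le K^2(8p^2\tau+4b).\qquad\square$$

*Proof of Lemma 4.* Let $Z$ have $k$ columns and independent $\mathcal N(0,1/k)$ entries, and put
$$\sigma=\frac{\rho^{1/2}ZZ^*\rho^{1/2}}{\operatorname{tr}(Z^*\rho Z)}.$$
It suffices to bound the expected loss in each round. Fix a feature $x$, and put $v=\rho^{1/2}x$, $q=\|v\|^2\le2\gamma$ and $U=\|Z^*v\|^2$.

For label $1$, the variable $U$ has the law of $q\chi_k^2/k$. We have $\mathbb E\log(\chi_k^2/k)\ge-2/k$, and Jensen's inequality gives $\mathbb E\log\operatorname{tr}(Z^*\rho Z)\le0$. Hence
$$\mathbb E\log(x^*\sigma x)\ge\log q-2/k .$$

For label $0$, put $B=\rho-vv^*\succeq0$. Let $B'=B-Bvv^*B/(v^*Bv)$, with $B'=B$ if $Bv=0$. Then $0\preceq B'\preceq B\preceq\rho$ and $B'v=0$. The matrix $\rho-B'$ has rank at most two, so $\operatorname{tr}B'\ge1-4\gamma$. The variable $U'=\operatorname{tr}(Z^*B'Z)$ is independent of $U$, and
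$$-\log(1-x^*\sigma x)=\log\Big(1+\frac U{\operatorname{tr}(Z^*BZ)}\Big)\le\frac U{U'}.$$

Now $U'$ is a weighted sum of independent $\chi_1^2$ variables, with weights $\lambda_i\le2\gamma$ of total $\operatorname{tr}B'$. By concavity of the logarithm,
$$\mathbb E\frac1{U'}=\int_0^\infty\prod_i(1+2\lambda_iu)^{-1/2}\,du\le\int_0^\infty(1+4\gamma u)^{-\operatorname{tr}B'/(4\gamma)}\,du\le\frac1{1-8\gamma}.$$
Therefore
$$-\mathbb E\log(1-x^*\sigma x)\le\frac q{1-8\gamma}\le-\log(1-q)+32\gamma^2 .$$
Summing over the rounds proves the lemma. □

## References

[1] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski, "Precise regularized minimax regret with unbounded weights," *IEEE Trans. Inf. Theory*, 2025.

[2] P. Jacquet, "Is quantum tomography a difficult problem for machine learning?" *Physical Sciences Forum*, vol. 5, no. 1, p. 47, 2023.

[3] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.

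[4] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski, "Phase transition of regret for logistic regression with large weights," in *ALT*, PMLR vol. 313, 2026.

[5] M. Drmota, P. Jacquet, and W. Szpankowski, "Sharp minimax regret for general classes with unbounded weights," arXiv:2612.12938, 2026.

[6] H. Chardon, R. Pathak, and N. Zhivotovskiy, "Beyond modern asymptotics for log-likelihood ratios in logistic regression," arXiv:2608.02507, 2026.

[7] J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Refined risk bounds for unbounded losses via transductive priors," arXiv:2410.21621, 2024.

[8] A. Rakhlin and K. Sridharan, "Sequential probability assignment with binary alphabets and large classes of experts," arXiv:1501.07340, 2015.

[9] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "On the minimax regret of sequential probability assignment via square-root entropy," in *COLT*, 2025.

[10] C. Wu, M. Heidari, A. Grama, and W. Szpankowski, "Precise regret bounds for log-loss via a truncated Bayesian algorithm," in *NeurIPS*, 2022.

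[11] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," in *NeurIPS*, 2018.

[12] A. Bansal and J. Liu, "Online learning of quantum states under structure," arXiv:2608.05740, 2026.

[13] C.-M. Lin, Y.-M. Hsu, and Y.-H. Li, "Maximum-likelihood quantum state tomography by Soft-Bayes," arXiv:2012.15498.

[14] J. Zimmert, N. Agarwal, and S. Kale, "Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states," in *COLT*, 2022.

[15] W.-F. Tseng, K.-C. Chen, Z.-H. Xiao, and Y.-H. Li, "Online learning quantum states with the logarithmic loss via VB-FTRL," arXiv:2311.04237.

[16] Y.-H. Li and W.-F. Tseng, "Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means," arXiv:2610.21273, 2026.

[17] S. Senge, "LAIF: Autoresearch for the rest of us," arXiv:2612.01141, Section 10.30.21, 2026.

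[18] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[19] Z. Allen-Zhu, Z. Liao, and L. Orecchia, "Spectral sparsification and regret minimization beyond matrix multiplicative updates," in *STOC*, 2015.

[20] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[21] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in *ALT*, 2017.

[22] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, 2001.

[23] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth, "Minimax fixed-design linear regression," in *COLT*, 2015.

[24] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, "Fast state tomography with optimal error bounds," *J. Phys. A*, vol. 53, 2020.

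[25] Z. D. Bai and Y. Q. Yin, "Convergence to the semicircle law," *Ann. Probab.*, vol. 16, 1988.
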